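# A Short Proof of the Optimality of Fibonacci Search for a Periodic Bimodal Function

Claude

*Autonomous unpublished manuscript*

Let $0<t<P$. We prove that a deterministic strategy using $n$ exact evaluations can locate a maximizer of every bimodal function of period $P$ in an interval of length $t$ if and only if $P<tF_n$, where $F_n$ is the $n$th Fibonacci number. This is the main theorem of Veroy (1986), with its boundary case made exact. The lower bound follows from two inequalities for an adversary that always keeps the longer of two intervals. No earlier result on search is used.

## INTRODUCTION

Fibonacci search for a unimodal function was introduced and proved optimal by Kiefer (1953). Johnson (1956) gave another proof; see also Bellman and Dreyfus (1962). Oliver and Wilde (1964) and Avriel and Wilde (1966) treated evaluations that must be a minimum distance apart, and Witzgall (1972) treated a prescribed first evaluation. Veroy (1986) solved the periodic bimodal problem by dynamic programming with a value function of two variables.

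The shortest earlier route to Veroy's theorem that I know is to cut the period at an evaluated point and apply Kiefer's theorem. The work then lies in the classical induction, which derives from an arbitrary strategy two strategies with fewer evaluations on subintervals.

The proof below instead follows a single run of the given strategy against one fixed rule: *keep the longer interval*. The rule does not involve $n$, $t$, or the Fibonacci numbers. There is no value function, no restriction of a strategy to a subinterval, and no comparison of its evaluation points with the optimal ones. The same computation settles the boundary case $P=tF_n$.

Several ingredients are old. The algorithm is Kiefer's, with Veroy's first two evaluations. Lemma 1 is a form of Veroy's Detecting Theorem and is proved afresh. The recurrence $L_k=L_{k+1}+L_{k+2}$ for the interval lengths of a symmetric search is textbook material (Wilde, 1964). The simplification offered here is that an inequality version of this recurrence holds for *every* strategy under the rule above, and that it gives the whole lower bound. I have not seen the argument in this form, although related inequalities may occur in the older proofs, which I have not examined in full.

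**DEFINITION 1.** A function $h:\mathbb R\to\mathbb R$ of period $P$ is *bimodal* if there are $r<s<r+P$ such that $h$ is strictly increasing on $[r,s]$ and strictly decreasing on $[s,r+P]$. Its *maximizers* are the points $s+kP$, $k\in\mathbb Z$. Continuity is not assumed. The class of these functions is denoted by $H$.

**DEFINITION 2.** An *$(n,t)$-strategy* is a deterministic procedure which, for every $h\in H$, evaluates $h$ at no more than $n$ points and returns an interval of length at most $t$ containing a maximizer. Each point, and the returned interval, may depend in any way on the exact values already seen.

Put $F_0=0$, $F_1=1$, and $F_k=F_{k-1}+F_{k-2}$. Our goal is to show that, for $0<t<P$, an $(n,t)$-strategy exists exactly when $P<tF_n$.

*Comment 1.* For $t\ge P$ no evaluation is needed. To search for a minimizer, replace $h$ by $-h$.

## DETECTING STATES

**DEFINITION 3.** A *state* is a triple $T=(a,c,b)$ with $a<c<b$. Its *sides* are $c-a$ and $b-c$. Its length and its longer side are denoted by
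$$L=b-a,\qquad M=\max(c-a,\,b-c),$$
so that $M<L$. The state is *detecting* for $h$ if $h(c)\ge\max(h(a),h(b))$.

**LEMMA 1.** *If $(a,c,b)$ is detecting for $h\in H$, then $(a,b)$ contains a maximizer.*

*Proof.* Otherwise $[a,b]$ lies between two consecutive maximizers, where $h$ strictly falls and then strictly rises. Then $h(c)<h(a)$ if $c$ is on the falling part, and $h(c)<h(b)$ if it is on the rising part. ∎

**DEFINITION 4.** Let $x\in(a,b)$, $x\ne c$, and let $y<z$ be the points $c,x$ in increasing order. The *successors* of $T$ at $x$ are $(a,y,z)$ and $(y,z,b)$. One has middle point $c$ and the other has middle point $x$.

## PROPERTIES OF THE LONGER SUCCESSOR

**LEMMA 2.** *Let $T'$ be the longer successor of $T$ at $x$ (either one in a tie), or let $T'=T$. Then its length $L'$ and longer side $M'$ satisfy*
$$M\le L',\qquad L\le L'+M'. \tag{1}$$

*Proof.* The case $T'=T$ is trivial. Otherwise, $[a,c]\subseteq[a,z]$ and $[c,b]\subseteq[y,b]$ give $M\le L'$. Of the two end pieces $[a,y]$ and $[z,b]$, the longer successor discards the shorter and keeps the longer as a side. Hence $L-L'\le M'$. ∎

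## A BOUND FOR ALL STRATEGIES

**THEOREM 1.** *If $0<t<P$ and an $(n,t)$-strategy exists, then $P<tF_n$.*

*Proof.* Since $F_1=F_2=1$, it suffices to treat $n\ge2$. Skipping repeated evaluations and adding idle ones, assume that exactly $n$ points are evaluated, distinct modulo $P$. Take the first as the origin and reduce the others into $(0,P)$.

*The answers.* Answer $0$ at the first point and $1$ at the second. Record all answers in a table on $[0,P]$, with the value $0$ at both ends. We maintain the property that the tabulated values, read from left to right, strictly rise and then strictly fall. Their piecewise linear interpolant $g$, extended periodically, then belongs to $H$.

Let $T=(a,c,b)$ consist of the tabulated point $c$ of highest value and its two neighbors. A new point $x$ can be entered in either of two ways without losing the property:

* a *low* entry, with value $g(x)$, for any $x$;
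* a *high* entry, with value $g(c)+1$, provided that $a<x<b$.

If the strategy asks for $x\notin(a,b)$, make a low entry, which leaves $T$ unchanged. If $x\in(a,b)$, the low and high entries produce the two successors of $T$. Choose the longer.

Let $L_k$ and $M_k$ be the length and longer side of $T$ after $k$ answers. Thus $L_2=P$.

*The returned interval.* Let $(a,c,b)$ be the final state. Every $x\in(a,b)$ is the only maximizer, modulo $P$, of some function in $H$ that agrees with all $n$ answers: take $g$ if $x=c$, and otherwise interpolate after a further high entry at $x$. The strategy returns the same interval for all these functions. That interval therefore covers $(a,b)$ modulo $P$. Since $b-a\le P$, we get $L_n\le t$. In particular $n\ge3$, because $L_2=P>t$.

*The estimate.* Put $W_k=F_{k-1}L_k+F_{k-2}M_k$. For $2\le k<n$, the inequalities (1) give
$$W_k\le F_{k-1}(L_{k+1}+M_{k+1})+F_{k-2}L_{k+1}=W_{k+1}.$$
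Since $M_n<L_n\le t$ and $F_{n-2}>0$,
$$P=W_2\le W_n<(F_{n-1}+F_{n-2})\,t=tF_n.\qquad ∎$$

## THE OPTIMAL ALGORITHM

**Given:** $P$, $t$, and $n$ with $0<t<P<tF_n$, so that $n\ge3$. Put $d=P/F_n$, so that $d<t$.

**Goal:** Enclose a maximizer of $h\in H$ in an interval of length at most $t$.

To *probe* at $x$ means to evaluate $h(x)$ and replace the current state $(a,c,b)$ by the successor whose middle point has the larger value (either one in a tie).

* **A1:** Evaluate $h$ at $0$ and at $m=dF_{n-1}$. Start from $(0,m,P)$ if $h(m)\ge h(0)$, and from $(m,P,m+P)$ otherwise.
* **A2:** Repeat $n-3$ times: probe at $a+b-c$.
* **A3:** Probe at $c+\varepsilon$, where $0<\varepsilon<\min(d,t-d)$. Return $(a,b)$.

**THEOREM 2.** *If $0<t<P<tF_n$, then A1–A3 is an $(n,t)$-strategy.*

*Proof.* The first state is detecting by periodicity. A probe keeps the state detecting, because the new middle point has the largest of the four values involved. By Lemma 1, the returned interval contains a maximizer.

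The first state has sides $dF_{n-1}$ and $dF_{n-2}$. If the sides are $u>v$, the points $c$ and $a+b-c$ cut $[a,b]$ into pieces of lengths $v$, $u-v$, $v$, so both successors have sides $v$ and $u-v$. Each step of A2 thus lowers both Fibonacci indices by one, ending with sides $dF_2=dF_1=d$. Step A3 leaves length $d$ or $d+\varepsilon$, and both are less than $t$. The number of evaluations is $2+(n-3)+1=n$. ∎

## THE THREE RELATED PROBLEMS

Veroy's three problems ask for the best value of one of $n$, $t$, $P$ when the other two are given.

**MAIN THEOREM.** *For $0<t<P$, an $(n,t)$-strategy exists if and only if $P<tF_n$. Consequently:*

**Problem 1.** *Given $0<t<P$, the least number of evaluations is the $N$ for which $F_{N-1}\le P/t<F_N$. With $\varphi=(1+\sqrt5)/2$,*
$$1<N-\log_\varphi(P/t)\le3. \tag{2}$$

**Problem 2.** *Given $P$ and $n\ge1$, we have $\inf t=P/F_n$.*

**Problem 3.** *Given $t$ and $n\ge1$, we have $\sup P=tF_n$.*

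*For $n\ge3$ the infimum and the supremum are not attained.*

*Proof.* Combine Theorems 1 and 2 with Comment 1. For (2), the bounds $\varphi^{k-2}\le F_k\le\varphi^{k-1}$, which hold for $k\ge1$ by induction, give $\varphi^{N-3}\le P/t<\varphi^{N-1}$. ∎

*Comment 2.* Veroy writes $F_{N-1}<P/t\le F_N$, with a minimum and a maximum in Problems 2 and 3. He obtains these after letting a parameter $\delta$ tend to zero in his Theorem 4. In that limiting sense, accuracy $t$ means that every accuracy $t'>t$ is achievable. Our criterion then becomes $P\le tF_n$ and gives exactly those three formulas. Without the limit, $P/t=F_N>1$ requires $N+1$ evaluations.

Inequality (2) gives the asymptotic formula $N=(1+o(1))\ln(P/t)/\ln\varphi$ as $t/P\to0$. It also shows that the term printed as $o(t/P)$ in his statement must be read as $o(1)$.

*Comment 3.* Veroy also phrases the problem for a "regular" bimodal function on a fixed interval of length $P$, with both extrema in its interior. Such a function, taken on the half-open interval and extended periodically, belongs to $H$, so Theorem 2 applies.

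Theorem 1 holds for this smaller class as well. In each final interpolant, insert a vertex of height $-1$ slightly to the right of $0$. This changes no answer and lets the minimizer avoid the ends of the fixed interval. Forbidding a maximizer at those ends removes at most one point from $(a,b)$, so $L_n\le t$ still holds.

## REFERENCES

AVRIEL, M., AND WILDE, D. J. (1966), Optimality proof for the symmetric Fibonacci search technique, *Fibonacci Quart.* **4**, No. 3, 265–269.

BELLMAN, R. E., AND DREYFUS, S. E. (1962), "Applied Dynamic Programming," Princeton Univ. Press, Princeton, NJ.

JOHNSON, S. M. (1956), "Best Exploration for Maximum Is Fibonaccian," RAND Corporation, Santa Monica, CA.

KIEFER, J. (1953), Sequential minimax search for a maximum, *Proc. Amer. Math. Soc.* **4**, 502–506.

OLIVER, L. T., AND WILDE, D. J. (1964), Symmetric sequential minimax search for a maximum, *Fibonacci Quart.* **2**, No. 3, 169–175.

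VEROY, B. S. (1986), An optimal algorithm for search of extrema of a bimodal function, *J. Complexity* **2**, 323–332.

WILDE, D. J. (1964), "Optimum Seeking Methods," Prentice-Hall, Englewood Cliffs, NJ.

WITZGALL, C. (1972), Fibonacci search with arbitrary first evaluation, *Fibonacci Quart.* **10**, No. 2, 113–134, 146.
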